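\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\alg}{\textsf{TS-episodic}}
\newcommand{\BR}{\mathrm{BRegret}(T,S,f,\pi)}

\title{A Short Regret Analysis of Posterior Sampling\\ for Revenue Management under Time-varying Demand}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns episodic revenue management, in which a limited stock is sold at $K$ possible prices over $S$ seasons of $T$ periods, under unknown and time-varying demand. Shimizu, Honda, Ito and Nakadai (2024) proved that their posterior sampling algorithm \alg{} has Bayesian regret $\mathcal{O}(S\sqrt{T}+T\sqrt{SK\log K})$ for every prior. We give a self-contained proof of their theorem that consists of two short lemmas and the integral of a power function. It replaces their confidence bounds and peeling argument with a counting argument and Markov's inequality for a fourth moment. The proof also improves both constants and removes the factor $\sqrt{\log K}$.
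\end{abstract}

\section{Introduction and Motivation}

A seller of airline seats or hotel rooms must price a fixed stock before a deadline, while demand changes as the deadline approaches. If the selling season is repeated, the demand of each period can be learned from earlier seasons. \citet{SHIN} formulated this as the episodic revenue management (RM) problem. Their algorithm, \alg{}, draws a demand parameter from the posterior once per season and sets prices by a linear program (LP) for that parameter. For demands in $[0,\bar d]$, prices at most $p_M$ and $4K\le S$, their main result (their Theorem~1) is
\begin{equation}\label{eq:source}
\BR\le p_M\bar d\Big(S\sqrt T+54\,T\sqrt{SK\log K}\Big).
\end{equation}
The condition $K\ge2$ is implicit here; see Remark~\ref{rem:one}.

The difficulty in \eqref{eq:source} is that the prior is arbitrary and no factor of $\log S$ is allowed. The usual confidence intervals, with a union bound over sample sizes, lose such a factor. The original proof avoids the loss by means of two pairs of tuned confidence bounds, a maximal inequality and a peeling argument. It takes sixteen lemmas, four of which are standard concentration facts.

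\subsection{Our Contributions}

We prove a stronger form of \eqref{eq:source}, for the same algorithm and for every prior, without those tools. Two observations shorten the proof.

First, the revenue difference and the lost sales need no separate statistical analyses. Overestimating demand makes the planned revenue too high, and underestimating it causes lost sales. One absolute error therefore pays for both (Lemma~\ref{lem:reduce}).

Second, the algorithm never computes an estimator, so the analysis may use a different estimator for each size of error. To count the errors larger than $u$, we use a sample mean that is refreshed only after every $m$ observations, with $m$ depending on $u$. The refreshes are rare enough that their failure probabilities can simply be added (Lemma~\ref{lem:count}).

\subsection{Literature Review and Distinctions}

The closest work is \citet{SHIN}, which contains the only earlier proof of \eqref{eq:source} that we know. It builds on the analysis of stationary demand by \citet{FSW}. We keep three elementary steps from this line of work, and prove them again inside Lemma~\ref{lem:reduce}: the variance bound for total demand, the use of the sampled inventory constraint to bound lost sales, and the LP bound on optimal revenue. They appear in Lemmas 12--14 of the extended version of \citet{SHIN}, and the last goes back to \citet{GvR}. The posterior sampling identity \eqref{eq:swap} is the basic tool of \citet{RVR14}. Its use to replace the true optimal value by the sampled one follows \citet{ORVR}.

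For bandits without inventory, \citet{BL} removed the logarithm from the Bayesian regret of Thompson sampling \citep{Thompson}. They used the MOSS confidence bound and the peeling estimate of \citet{AB}, and theirs is the argument that \citet{SHIN} adapt. \citet{GHMS} streamlined the analysis of MOSS, but it still involves logarithmic confidence widths and deviation bounds that are uniform in the sample size. We borrow two ideas from \citet{BL}: integrating over error thresholds, and conditioning on the true parameter to avoid a union bound over arms. Counting the rounds with a large error also appears in \citet{RVR14}. Updating estimates in batches is familiar from algorithms such as UCB2 \citep{ACF}, and our moment calculation is the one in Cantelli's proof of the strong law of large numbers. What we add is a batch size that depends on the threshold and exists only in the analysis.

Information-theoretic arguments give other short regret proofs for bandits and semi-bandits \citep{RVR16,LS,BS}. They bound a signed expected difference of rewards. Lost sales involve the positive part of an error, so those results do not give \eqref{eq:source} as they stand.

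\section{Problem Setting}

We recall the model and the algorithm of \citet{SHIN}. We write $[n]=\{1,\dots,n\}$ and $z^+=\max(z,0)$.

\subsection{Revenue Management Process}

A parameter $\theta\in\Theta$ is drawn once from a known prior $f$ and is hidden from the seller. Each season $s\in[S]$ starts with stock $n_{0;s}=n_0$. Each period $t\in[T]$ of the season has three steps.
\begin{enumerate}
\item[(i)] The seller posts a price $P_{t;s}$. It is one of $K$ prices $p_1,\dots,p_K\ge0$, or a shut-off price $p_\infty$ that yields no demand and no revenue.
\item[(ii)] The demand $D_{t;s}\ge 0$ is observed, whether or not it can be served. Given $\theta$, the past and $P_{t;s}=p_k$, it has law $\mathcal D_{t,k}(\theta)$, with mean $\lambda_{t,k}(\theta)$.
\item[(iii)] The seller sells $\tilde D_{t;s}=\min(D_{t;s},n_{t-1;s})$ units, which leaves $n_{t;s}=n_{t-1;s}-\tilde D_{t;s}$.
\end{enumerate}
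The revenue of season $s$ is $R_s=\sum_tP_{t;s}\tilde D_{t;s}$. The history $H_s$ consists of all prices and demands of seasons $1,\dots,s-1$. The prior may couple different prices and periods in any way.

\subsection{The Algorithm}

For $\vartheta\in\Theta$, let $V(\vartheta)$ be the value of the linear program
\begin{equation}\label{eq:LP}
\max_{x\ge0}\ \sum_{t,k}p_k\lambda_{t,k}(\vartheta)x_{t,k}
\quad\text{subject to}\quad
\sum_{t,k}\lambda_{t,k}(\vartheta)x_{t,k}\le n_0,\qquad
\sum_kx_{t,k}\le1\quad(t\in[T]).
\end{equation}
Let $x(\vartheta)$ be its optimal solution, with ties broken by any fixed measurable rule. In season $s$, \alg{} does the following.
\begin{enumerate}
\item It draws $\theta_s$ from the posterior law of $\theta$ given $H_s$.
\item Independently in each period $t$, it posts $p_k$ with probability $x_{t,k}(\theta_s)$, and $p_\infty$ with the remaining probability.
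\end{enumerate}
Given $H_s$, the parameters $\theta_s$ and $\theta$ have the same law. Hence, for every bounded measurable $g$,
\begin{equation}\label{eq:swap}
\E\,g(H_s,\theta_s)=\E\,g(H_s,\theta).
\end{equation}

\section{Regret Analysis}

We define the regret, state the bound, and then prove it in full.

\begin{dfn}
Let $\mathrm{Rev}^*(T,\theta)$ be the optimal expected revenue of one season for a seller who knows $\theta$. The Bayesian regret of an algorithm $\pi$ is
\[
\BR=\sum_{s=1}^S\E\big[\mathrm{Rev}^*(T,\theta)-R_s\big],
\]
where the expectation is over $\theta\sim f$, the demands and the randomness of $\pi$.
\end{dfn}

\begin{thm}\label{thm:main}
Suppose that every $\mathcal D_{t,k}(\vartheta)$ is supported in $[0,\bar d]$, and let $p_M=\max_{k\in[K]}p_k$. For all $S,T,K\ge1$, every $n_0\ge 0$ and every prior $f$, the algorithm $\pi=\alg$ satisfies
\[
\BR\le p_M\bar d\Big(\tfrac12S\sqrt T+17\,T\sqrt{SK}\Big).
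\]
\end{thm}

Since $54\sqrt{\log2}>17$, the theorem implies \eqref{eq:source} for every $K\ge2$. It needs neither $4K\le S$ nor finite supports. Its second term has the order of the lower bound that \citet[Theorem~2]{SHIN} give for ample inventory, which we neither use nor reprove.

\begin{remark}\label{rem:one}
For $K=1$ the logarithm in \eqref{eq:source} vanishes, and that bound can fail. Take $p_1=\bar d=1$, $S=4$, $T$ even and $n_0=T/2$. Let $\theta$ be uniform on $\{1/2,1\}$, and let the demand at $p_1$ always equal $\theta$. Then $\mathrm{Rev}^*(T,\theta)=T/2$, and no season can earn more. With probability $1/4$ we have $\theta=1/2$ and $\theta_1=1$. In that case $\sum_tx_{t,1}(\theta_1)=T/2$, so the first season earns $T/4$ on average. The regret is thus at least $T/16$, which exceeds $S\sqrt T$ when $T>4096$. Theorem~\ref{thm:main} holds for $K=1$ as well.
\end{remark}

\paragraph{Key Points in the Proof of Theorem~\ref{thm:main}.}
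The proof follows one quantity, the \emph{sampling error} at the posted price:
\[
\Delta_{t;s}=\sum_{k=1}^K\one\{P_{t;s}=p_k\}\,\big|\lambda_{t,k}(\theta_s)-\lambda_{t,k}(\theta)\big|.
\]
Lemma~\ref{lem:reduce} bounds the regret in terms of these errors, and the inventory plays no further role. Lemma~\ref{lem:count} counts the errors that exceed a threshold. A large error requires that the posted price has few observations, or that its sample mean disagrees with $\theta$ or with $\theta_s$. Identity \eqref{eq:swap} turns disagreement with $\theta_s$ into disagreement with $\theta$, which is rare.

\subsection{Proof of Theorem~\ref{thm:main}}

The case $p_M\bar d=0$ is trivial. Otherwise, divide the prices by $p_M$, and the demands and the stock by $\bar d$. This preserves the solutions of \eqref{eq:LP} and divides the regret by $p_M\bar d$. We therefore assume $p_M=\bar d=1$.

\subsubsection*{Evaluation of the Regret of One Season}

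\begin{lem}\label{lem:reduce}
For every $s\in[S]$,
\[
\E\big[\mathrm{Rev}^*(T,\theta)-R_s\big]\le\tfrac12\sqrt T+\sum_{t=1}^T\E\,\Delta_{t;s}.
\]
\end{lem}

\begin{proof}
Fix $\theta$ and any policy for one season. Let $q_{t,k}$ be the probability that it posts $p_k$ in period $t$. Its expected sales at that price and period are at most $\lambda_{t,k}(\theta)q_{t,k}$, so they equal $\lambda_{t,k}(\theta)y_{t,k}$ for some $y_{t,k}\in[0,q_{t,k}]$. Total sales never exceed $n_0$. Hence $y$ is feasible in \eqref{eq:LP} for $\vartheta=\theta$, and its objective value is the policy's expected revenue. This shows $\mathrm{Rev}^*(T,\theta)\le V(\theta)$, and \eqref{eq:swap} gives
\begin{equation}\label{eq:opt}
\E\,\mathrm{Rev}^*(T,\theta)\le\E\,V(\theta_s).
\end{equation}

Now let $\E'$ denote expectation given $(H_s,\theta,\theta_s)$, and write $x=x(\theta_s)$, $\lambda=\lambda(\theta)$ and $\lambda'=\lambda(\theta_s)$. Under this conditioning, the total demand $W=\sum_tD_{t;s}$ is a sum of $T$ independent variables in $[0,1]$. It has mean $\sum_{t,k}x_{t,k}\lambda_{t,k}$ and variance at most $T/4$. Since $\sum_{t,k}x_{t,k}\lambda'_{t,k}\le n_0$,
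\[
\E'(W-n_0)^+\le\E'|W-\E'W|+(\E'W-n_0)^+
\le\tfrac12\sqrt T+\sum_{t,k}x_{t,k}(\lambda_{t,k}-\lambda'_{t,k})^+.
\]
Exactly $(W-n_0)^+$ units of demand go unserved, each at a price of at most $1$. Thus $\E'R_s\ge\sum_{t,k}p_kx_{t,k}\lambda_{t,k}-\E'(W-n_0)^+$, and
\[
V(\theta_s)-\E'R_s\le\tfrac12\sqrt T+\sum_{t,k}x_{t,k}\Big[p_k(\lambda'_{t,k}-\lambda_{t,k})+(\lambda_{t,k}-\lambda'_{t,k})^+\Big].
\]
As $0\le p_k\le1$, the bracket is at most $|\lambda'_{t,k}-\lambda_{t,k}|$, so the last sum is at most $\sum_t\E'\Delta_{t;s}$. Take expectations and apply \eqref{eq:opt}.
\end{proof}

\subsubsection*{Evaluation of the Number of Large Errors}

\begin{lem}\label{lem:count}
For every $t\in[T]$, every $u>0$ and every integer $m\ge1$,
\[
\sum_{s=1}^S\Prob(\Delta_{t;s}>u)\le Km+\frac{16S}{m^2u^4}.
\]
\end{lem}

\begin{proof}
The left side is at most $S$, so we may assume $Km\le S$. Fix $t$ and drop it from the notation. We may generate the demands of this period in advance: given $\theta$, take independent variables $X_{k,i}\sim\mathcal D_k(\theta)$ for $k\in[K]$ and $i\ge1$, and let $X_{k,i}$ be the demand when $p_k$ is posted in this period for the $i$-th time.

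Given $\theta$, the variables $Y_i=X_{k,i}-\lambda_k(\theta)$ are independent and centered, and $\E[Y_i^4\mid\theta]\le\E[Y_i^2\mid\theta]\le1/4$. Expanding the fourth power gives
\[
\E\big[(Y_1+\dots+Y_n)^4\mid\theta\big]\le\frac n4+\frac{3n(n-1)}{16}\le\frac{n^2}4 .
\]
Let $\bar X_{k,j}$ be the average of $X_{k,1},\dots,X_{k,jm}$, and let $B_k$ be the number of $j\ge1$ with $|\bar X_{k,j}-\lambda_k(\theta)|>u/2$. Markov's inequality, applied with $n=jm$, yields
\begin{equation}\label{eq:bad}
\E[B_k\mid\theta]\le\sum_{j\ge1}\frac{4}{(jm)^2u^4}\le\frac{8}{m^2u^4}=:\delta.
\end{equation}

Let $N_{k,s}$ be the number of seasons before $s$ in which $p_k$ was posted in this period, and put $J_{k,s}=\lfloor N_{k,s}/m\rfloor$. For $\vartheta\in\Theta$ define
\[
I_{k,s}(\vartheta)=\one\big\{J_{k,s}\ge1\ \text{and}\ |\bar X_{k,J_{k,s}}-\lambda_k(\vartheta)|>u/2\big\}.
\]
This is a function of $(H_s,\vartheta)$, because the average involves only demands already observed. By the triangle inequality,
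\begin{equation}\label{eq:split}
\one\{\Delta_s>u\}\le
\underbrace{\sum_k\one\{P_s=p_k\}\big(\one\{J_{k,s}=0\}+I_{k,s}(\theta)\big)}_{\text{(a)}}
+\underbrace{\sum_k\one\{P_s=p_k\}\,I_{k,s}(\theta_s)}_{\text{(b)}}.
\end{equation}

For each $k$ and each $j\ge0$, at most $m$ seasons have both $P_s=p_k$ and $J_{k,s}=j$. The sum of (a) over all seasons is therefore at most $m\sum_k(1+B_k)$, whose expectation is at most $Km(1+\delta)$.

For (b), we use in turn the pricing rule, identity \eqref{eq:swap}, and the bound $I_{k,s}(\theta)\le B_k$:
\[
\E[\text{(b)}]
=\E\sum_kx_k(\theta_s)I_{k,s}(\theta_s)
=\E\sum_kx_k(\theta)I_{k,s}(\theta)
\le\E\sum_kx_k(\theta)\,\E[B_k\mid\theta]\le\delta.
\]
The last step follows from \eqref{eq:bad} and $\sum_kx_k(\theta)\le1$. Summing \eqref{eq:split} over $s$ now gives
\[
\sum_{s=1}^S\Prob(\Delta_s>u)\le Km(1+\delta)+S\delta\le Km+2S\delta.\qedhere
\]
\end{proof}

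\subsubsection*{Integration over the Threshold}

By Lemma~\ref{lem:reduce}, it remains to show that $\sum_s\E\,\Delta_{t;s}\le17\sqrt{SK}$ for each $t$. Since $\Delta_{t;s}\le1$, this is clear if $K>S$. Assume $K\le S$ and put $a=\sqrt{K/S}$. Lemma~\ref{lem:count} with $m=\big\lceil4\,(S/(Ku^4))^{1/3}\big\rceil$ gives
\[
\sum_{s=1}^S\Prob(\Delta_{t;s}>u)\le K+(4+1)\,S^{1/3}K^{2/3}u^{-4/3}=K+5S\,(a/u)^{4/3}.
\]
We use this bound for $u>a$ and the trivial bound $S$ for $u\le a$:
\[
\sum_{s=1}^S\E\,\Delta_{t;s}
=\int_0^1\sum_{s=1}^S\Prob(\Delta_{t;s}>u)\,du
\le Sa+K+5S\int_a^\infty(a/u)^{4/3}\,du
=16Sa+K.
\]
Since $Sa=\sqrt{SK}\ge K$, the right side is at most $17\sqrt{SK}$. This proves Theorem~\ref{thm:main}.\qed

\section{Conclusion}

We gave an elementary proof of the Bayesian regret bound of \citet{SHIN} for \alg{}, with smaller constants and no logarithmic factor. The proof charges the revenue difference and the lost sales to the same sampling error. It then counts large errors using sample means whose batch size depends on the error threshold.

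The argument does not settle the two questions raised in that paper. One is whether another algorithm can avoid the $S\sqrt T$ term, which enters here through the fluctuation of total demand around its mean. The other is the regret of their second algorithm, \textsf{TS-dynamic}, which solves a new LP in every period. Its pricing probabilities depend on the remaining stock, whereas both of our lemmas use that they depend only on the sampled parameter.

\end{document}
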